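\documentclass[12pt]{article}
\usepackage{amsfonts,mathtools,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Subpopulation Targeting by the Triangle Inequality:
A Short Proof that MDFS Identifies the Best Split}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Latent Probability Classification (LPC), a policymaker splits a population
and targets the groups in which a binary event has probability above a
threshold. Wang, Jiao and Wang introduced the Maximizing Distance Final Split
(MDFS) for this task. Their main theorem says that MDFS identifies the unique
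best split when the latent probability crosses the threshold once. We prove it
with one application of the triangle inequality. The proof uses no derivatives
and no lemmas, and it removes the assumptions of a uniform feature, local
monotonicity and differentiability. We also give short proofs of their three
companion theorems. Consistency of MDFS is strengthened to almost sure
convergence. The two theorems on dominating CART need a restriction on the
threshold, and examples show that the restriction cannot be dropped.
\end{abstract}

\section{Introduction}

A targeting policy built from a decision tree selects the leaves in which an
adverse event $Y=1$ has probability above a threshold $c$. Ideally, it would
select exactly the individuals whose latent probability
$\eta(x)=\pr(Y=1\mid X=x)$ exceeds $c$. \citet{wjw}, henceforth WJW, name this
problem Latent Probability Classification (LPC). They observe that
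Classification and Regression Trees (CART) generally split at the wrong place
for it. For a uniform feature, they propose to choose the split $s$ by
maximizing
\[
s\,|\mu_L(s)-c|+(1-s)\,|\mu_R(s)-c|,
\]
where $\mu_L$ and $\mu_R$ are the two node means. This rule is the Maximizing
Distance Final Split (MDFS). Their main result, Theorem 4.2, states that if
$\eta$ crosses $c$ at a single point $s^*$, then $s^*$ is the unique
maximizer.\footnote{Theorem numbers, and all comments on the statements and
proofs of WJW, refer to their arXiv version. Our four theorems carry the same
numbers as their counterparts there.} The reason can be seen in an example.

\textbf{A toy example}: Let $X\sim{\rm Unif}[0,1]$, $\eta(x)=x$ and
$c=\frac34$. The graph of $\eta$ and the level $c$ bound two triangles, one of
area $\frac9{32}$ below the level and one of area $\frac1{32}$ above it. Each
node contributes the absolute value of its signed area to the MDFS criterion.
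The split $s^*=\frac34$ keeps the triangles apart and scores $\frac{10}{32}$,
the whole area. CART splits at $\frac12$. Its right node holds area
$\frac1{32}$ of each sign, these cancel, and the score falls to $\frac8{32}$.

\textbf{Proposed proof}: The general argument is the same. The criterion
equals
\[
\Bigl|\int_0^s(\eta-c)\,dx\Bigr|+\Bigl|\int_s^1(\eta-c)\,dx\Bigr|
\ \le\ \int_0^1|\eta-c|\,dx .
\]
The right side does not depend on $s$, and $s^*$ is the only split at which
nothing cancels.

\textbf{Summary of contributions}: Section~\ref{sec:prelim} sets up the
problem and revisits the suboptimality of CART. Section~\ref{sec:mdfs} contains
the main theorem and the consistency of MDFS, both at full strength and under a
weaker assumption than that of WJW. Section~\ref{sec:pfs} treats their two
other methods, the Penalized Final Split (PFS) and the weighted Empirical risk
Final Split (wEFS). Theorems 3.2 and 5.1 of WJW fail for some of the thresholds
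they allow, so we prove corrected versions and give counterexamples. The proof
of the main theorem depends on none of the other results.

\section{Related literature}

\textbf{Identification of MDFS}: WJW first treat monotone $\eta$. They
distinguish three positions of $c$ relative to the node means, check first- and
second-order conditions, and examine two possibilities at the boundary. For
general $\eta$, they apply this analysis near $s^*$ and compare the remaining
splits separately. \citet{liwang} prove a special case with linear $\eta$ by
writing the criterion piecewise and differentiating. These are the only earlier
proofs we know. Ours replaces all of these steps with a single upper bound.

\textbf{Bayes rules and level sets}: That bound is classical. For
$c=\frac12$, it expresses the optimality of the Bayes classifier
\citep[Chapter 2]{dgl}. Recovering a level set by maximizing an integrated
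excess is the excess mass approach \citep{ms}, applied to regression by
\citet{cavalier}. \citet{wn} estimate level sets with trees, and \citet{scott}
treats level set estimation as cost-sensitive classification. Our contribution
is to recognize the MDFS theorem as the equality case of this bound.

\textbf{Split points of trees}: At the population CART split, $\eta$ equals
the average of the two node means; see \citet{bm}. WJW derive this identity and
use it in both of their dominance theorems. We need it only for PFS, and derive
it again there.

\section{Preliminaries: one-split LPC}\label{sec:prelim}

We work in the setting of WJW. The feature $X\in[0,1]$ has a continuous,
positive density $f$ and distribution function $F$. The outcome is
$Y\in\{0,1\}$, the function $\eta$ is continuous, and $c\in(0,1)$ is fixed. A
split $s\in[0,1]$ creates the nodes $L_s=[0,s]$ and $R_s=(s,1]$, with means
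$\mu_L(s)=\ep[Y\mid X\in L_s]$ and $\mu_R(s)=\ep[Y\mid X\in R_s]$. Setting
$\mu_L(0)=\eta(0)$ and $\mu_R(1)=\eta(1)$ makes both means continuous on
$[0,1]$. A node is \emph{targeted} if its mean exceeds $c$.

Define the \emph{excess} of an interval $A$ by $E(A)=\int_A(\eta-c)\,dF$. Then
\begin{equation}\label{eq:excess}
E(L_s)=F(s)\,(\mu_L(s)-c),\qquad E(R_s)=(1-F(s))\,(\mu_R(s)-c).
\end{equation}
In particular, a node of positive probability is targeted exactly when its
excess is positive.

\subsection{Dominating CART}

The CART split $s_0=s^{CART}$ minimizes, over $s\in(0,1)$,
\begin{equation}\label{eq:cart}
\begin{aligned}
\G^{CART}&=F\,(\mu_L-\mu_L^2)+(1-F)(\mu_R-\mu_R^2)\\
&={\rm Var}(Y)-F(1-F)(\mu_R-\mu_L)^2 .
\end{aligned}
\end{equation}
Let $c_{\min}\le c_{\max}$ be the two node means at $s_0$, and put
\[
\Delta=(\eta(s_0)-c)\,(\mu_R(s_0)-\mu_L(s_0)).
\]

\begin{definition}[Strict dominance]
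A split is \emph{correct} at $x$ if it targets $x$ and $\eta(x)>c$, or does not
target $x$ and $\eta(x)\le c$. A split $s'$ \textbf{strictly dominates} $s$ if
it is correct wherever $s$ is, and also on a set of positive measure where $s$
is not.
\end{definition}

The first theorem locates splits that improve on CART. All proofs are in
Appendix~\ref{app}.

\begin{theorem}\label{thm:cart}
Suppose $c\in[c_{\min},c_{\max}]$ and $\eta(s_0)\ne c$. Then $\Delta\neq0$.
Let $I=(0,s_0)$ if $\Delta>0$ and $I=(s_0,1)$ if $\Delta<0$. The set
$\{x\in I:\eta(x)=c\}$ has a point $s^*$ nearest to $s_0$. If $c<c_{\max}$,
every split strictly between $s_0$ and $s^*$ strictly dominates $s_0$.
\end{theorem}

Moving the split toward $s^*$ hands an interval of misplaced individuals to the
other node, and it pushes both excesses away from zero.

\begin{remark}\label{rem:cart}
WJW assert dominance for $c=c_{\max}$ as well, which is false. In the toy
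example, $\mu_L(s)=s/2$ and $\mu_R(s)=(1+s)/2$, so $s_0=\frac12$,
$c=c_{\max}$, and CART targets nobody. Each $s\in(\frac12,\frac34)$ wrongly
targets $(s,\frac34)$, where CART is correct.
\end{remark}

\subsection{Dominating KD-CART}

WJW model knowledge distillation (KD) as CART with the response $\eta(X)$ in
place of $Y$. By the law of total variance, this lowers the weighted
within-node variance by the constant $\ep[\eta(X)(1-\eta(X))]$. The two
criteria therefore have the same minimizers, and Theorem~\ref{thm:cart} covers
KD-CART.

\section{MDFS}\label{sec:mdfs}

\subsection{Identification and estimation}

\begin{assumption}[Single crossing]\label{ass}
There is $s^*\in(0,1)$ such that $\eta-c$ is strictly negative on one of the
intervals $[0,s^*)$ and $(s^*,1]$, and strictly positive on the other.
\end{assumption}

Section~\ref{sec:scope} checks that the assumption of WJW implies this one.

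\begin{theorem}[Main theorem]\label{thm:main}
Under Assumption~\ref{ass}, $s^*$ is the unique maximizer over $[0,1]$ of
\[
\G^*(s)=F(s)\,|\mu_L(s)-c|+(1-F(s))\,|\mu_R(s)-c| .
\]
\end{theorem}

Every split other than $s^*$ leaves a neighborhood of $s^*$ inside one node,
where positive and negative excess cancel. Such a split also treats the whole
neighborhood alike, and so errs on a set of positive measure. The split $s^*$
is correct at every $x\ne s^*$. Disregarding that one point, it strictly
dominates every other split, including that of (KD-)CART when the two differ.

Now take an i.i.d.\ sample $(X_i,Y_i)$, $i=1,\dots,n$. Let $F_n$ be the
empirical distribution function of the $X_i$, and let $\hat\mu_L,\hat\mu_R$ be
the sample node means. An empty node may be given any mean in $[0,1]$. For
$w=F$ or $w=F_n$, define
\[
\widehat\G_w(s)=w(s)\,|\hat\mu_L(s)-c|+(1-w(s))\,|\hat\mu_R(s)-c| .
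\]

\begin{theorem}\label{thm:cons}
Under Assumption~\ref{ass}, let $\hat s\in[0,1]$ satisfy
$\widehat\G_w(\hat s)\ge\widehat\G_w(s^*)-o(1)$ almost surely. Then
$\hat s\to s^*$ almost surely.
\end{theorem}

The condition holds for any maximizer over a set containing $s^*$. WJW take
$w(s)=F(s)=s$, maximize over an interval $(\epsilon,1-\epsilon)$ containing
$s^*$, and obtain convergence in probability. Our proof never divides by a node
size, so the search range need not be trimmed.

\subsection{Scope of Assumption~\ref{ass}}\label{sec:scope}

WJW assume that $X$ is uniform, that $\eta=c$ at exactly one point $s^*$, which
is interior, and that $\eta$ is strictly monotonic and differentiable near
$s^*$. By the intermediate value theorem, $\eta-c$ then has a constant sign on
each side of $s^*$. Strict monotonicity near $s^*$ makes the two signs
opposite, so Assumption~\ref{ass} holds. Since $F(s)=s$, our $\G^*$ is their
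criterion. Hence Theorems~\ref{thm:main} and~\ref{thm:cons} contain theirs.

\section{PFS and wEFS}\label{sec:pfs}

\subsection{PFS}

PFS does not require a single crossing. It minimizes $\G^{CART}+\lambda J$ over
$[0,1]$, where
\[
J=F\,W(|\mu_L-c|)+(1-F)\,W(|\mu_R-c|).
\]

\begin{theorem}\label{thm:pfs}
Let $W$ be differentiable, convex and strictly decreasing on $[0,1]$. Suppose
that $s_0$ is the unique minimizer of $\G^{CART}$, that $\eta(s_0)\ne c$, and
that $c\in(c_{\min},c_{\max})$. Then there is $\Lambda>0$ such that, for all
$\lambda\in(0,\Lambda)$, every minimizer of $\G^{CART}+\lambda J$ strictly
dominates $s_0$.
\end{theorem}

A small penalty moves the minimizer only slightly, and only in the direction in
which $J$ decreases. This turns out to be the direction given by
Theorem~\ref{thm:cart}. The bound on $W''$ assumed by WJW is not needed. We
read their ``monotone decreasing'' strictly, as their proof does, because a
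constant $W$ returns the CART split.

\begin{remark}\label{rem:pfs}
WJW state this theorem without the condition $c\in(c_{\min},c_{\max})$. Their
statement has counterexamples in each of the four excluded cases: $c<c_{\min}$,
$c=c_{\min}$, $c=c_{\max}$ and $c>c_{\max}$.
\end{remark}

\subsection{wEFS}

wEFS targets the nodes whose sample mean exceeds $c$, and chooses the split to
minimize a cost $\widehat R(s)$. Each targeted observation with $Y_i=0$ costs
$c$, and each untargeted observation with $Y_i=1$ costs $1-c$. WJW leave the
theory of this method open. It is in fact MDFS with empirical weights.

\begin{corollary}\label{cor:wefs}
For every $s$, we have
$2\widehat R(s)=\sum_{i=1}^n|Y_i-c|-n\,\widehat\G_{F_n}(s)$. Under
Assumption~\ref{ass}, the wEFS split therefore converges to $s^*$ almost
surely.
\end{corollary}

\section{Conclusion}

The MDFS criterion is the total absolute excess of the two nodes. It is largest
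when no node mixes individuals above and below the threshold, and under a
single crossing exactly one split achieves this. Working with excesses in place
of means also shortens the analysis of CART and of the sample criterion.

\begin{thebibliography}{9}

\bibitem[Banerjee and McKeague(2007)]{bm}
M.~Banerjee and I.~W. McKeague.
Confidence sets for split points in decision trees.
\emph{Annals of Statistics}, 35(2):543--574, 2007.

\bibitem[Cavalier(1997)]{cavalier}
L.~Cavalier.
Nonparametric estimation of regression level sets.
\emph{Statistics}, 29(2):131--160, 1997.

\bibitem[Devroye et~al.(1996)]{dgl}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Li and Wang(2026)]{liwang}
H.~Li and L.~B. Wang.
Policy targeting with binary classification trees: an application to rural
hospital closures. arXiv:2609.13068, 2026.

\bibitem[M\"uller and Sawitzki(1991)]{ms}
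D.~W. M\"uller and G.~Sawitzki.
Excess mass estimates and tests for multimodality.
\emph{Journal of the American Statistical Association}, 86:738--746, 1991.

\bibitem[Scott(2011)]{scott}
C.~Scott.
Surrogate losses and regret bounds for cost-sensitive classification with
example-dependent costs.
In \emph{International Conference on Machine Learning}, 2011.

\bibitem[van~der Vaart(1998)]{vdv}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wang et~al.(2025)]{wjw}
L.~B. Wang, Z.~Jiao, and F.~Wang.
Policy-oriented binary classification: Improving (KD-)CART final splits for
subpopulation targeting. arXiv:2502.15072, 2025.
Conference version: AISTATS 2026, PMLR 300:721--729.

\bibitem[Willett and Nowak(2007)]{wn}
R.~M. Willett and R.~D. Nowak.
Minimax optimal level-set estimation.
\emph{IEEE Transactions on Image Processing}, 16(12):2965--2979, 2007.

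\end{thebibliography}

\appendix
\section{Mathematical appendix}\label{app}

\noindent\textbf{Proof for Theorem~\ref{thm:cart}.}
The idea of transferring an interval is from WJW. Tracking excesses makes their
preliminary lemmas unnecessary.

\begin{proof}
If the node means agreed at $s_0$, then by \eqref{eq:cart} they would agree at
every $s\in(0,1)$, with common value $\ep Y=c$. Then $E(L_s)=0$ for all $s$, so
$\eta\equiv c$, contrary to $\eta(s_0)\ne c$. Hence $\Delta\ne0$.

Call the node with mean $c_{\min}$ \emph{low} and the other \emph{high}, and
keep these names as the split moves. At $s_0$, \eqref{eq:excess} gives
$E(\text{low})\le0\le E(\text{high})$. If $\eta(s_0)>c$, the low node contains
an interval on which $\eta>c$, so it must also contain a point with $\eta<c$.
By continuity, its interior contains a solution of $\eta=c$, and among these
there is one, $s^*$, nearest to $s_0$. If $\eta(s_0)<c$, the same argument
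applies to the high node with the signs reversed. In both cases, the node in
question is the left one exactly when $\Delta>0$.

Move the split to a point strictly between $s_0$ and $s^*$. This transfers
either an interval with $\eta>c$ from low to high, or an interval with $\eta<c$
from high to low. Either way, $E(\text{low})$ falls and $E(\text{high})$ rises.
If $c<c_{\max}$, then the high node alone is targeted, both before and after
the move. So only the transferred points change status, and each of them
changes from incorrect to correct.
\end{proof}

\noindent\textbf{Proof for Theorem~\ref{thm:main} (main theorem).}

\begin{proof}
By \eqref{eq:excess} and the triangle inequality on each node,
\[
\G^*(s)=\Bigl|\int_0^s(\eta-c)\,dF\Bigr|+\Bigl|\int_s^1(\eta-c)\,dF\Bigr|
\ \le\ \int_0^1|\eta-c|\,dF .
\]
If $s=s^*$, then $\eta-c$ does not change sign within either node, so equality
holds. If $s\ne s^*$, one node contains a neighborhood of $s^*$. On that node,
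$\eta-c$ takes each sign with positive probability, so the inequality is
strict.
\end{proof}

\noindent\textbf{Proof for Theorem~\ref{thm:cons}.}
Like WJW, we follow the usual route for M-estimators through uniform
convergence. The only outside result is the Glivenko--Cantelli theorem: the
empirical distribution function of i.i.d.\ real variables converges uniformly
to their distribution function, almost surely \citep[Theorem 19.1]{vdv}.

\begin{proof}
Let $M(s)=\pr(X\le s,\,Y=1)=F(s)\mu_L(s)$, with sample version
$M_n=F_n\hat\mu_L$. On $[0,1]$, $M$ is the distribution function of
$X+2(1-Y)$. Hence, almost surely,
\[
\delta_n:=\sup_{[0,1]}|F_n-F|+\sup_{[0,1]}|M_n-M|\to0 .
\]
Put $\theta=\hat\mu_L$ if $w=F$, and $\theta=c$ if $w=F_n$. Then
\[
w\,(\hat\mu_L-c)-F\,(\mu_L-c)=(M_n-M)-\theta\,(F_n-F),
\]
which is at most $\delta_n$ in absolute value because $\theta\in[0,1]$. For the
right node, the same identity with $1-F$ and $M(1)-M$ in place of $F$ and $M$
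gives the bound $2\delta_n$. Thus $\sup|\widehat\G_w-\G^*|\le3\delta_n$, and
\[
\G^*(\hat s)\ge\G^*(s^*)-6\delta_n-o(1).
\]
Since $\G^*$ is continuous, every limit point of $\hat s$ in the compact set
$[0,1]$ maximizes $\G^*$. By Theorem~\ref{thm:main}, it equals $s^*$.
\end{proof}

\noindent\textbf{Proof for Theorem~\ref{thm:pfs}.}
The derivatives in Step 1 are also computed by WJW. Step 2, the standard
comparison for penalized minimizers, replaces the rest of their argument.

\begin{proof}
Write $\G=\G^{CART}$.

\textbf{Step 1: $J'(s_0)$ has the sign of $\Delta$.}
We have $F\mu_L'=f(\eta-\mu_L)$ and $(1-F)\mu_R'=-f(\eta-\mu_R)$. So if $\phi$
is differentiable at the node means, the derivative of
$F\phi(\mu_L)+(1-F)\phi(\mu_R)$ is
\[
f\bigl[\phi(\mu_L)-\phi(\mu_R)+\phi'(\mu_L)(\eta-\mu_L)
-\phi'(\mu_R)(\eta-\mu_R)\bigr].
\]
For $\phi(m)=m-m^2$, this gives $\G'=f(\mu_R-\mu_L)(2\eta-\mu_L-\mu_R)$. Since
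$\G'(s_0)=0$ and the node means at $s_0$ differ, $\eta(s_0)$ is their average.

At $s_0$, write $\mu_L=c-\sigma a$ and $\mu_R=c+\sigma b$, with $a,b>0$ and
$\sigma=\pm1$. Then $\eta-\mu_L=\mu_R-\eta=\sigma(a+b)/2$ and
$\Delta=(b^2-a^2)/2\ne0$. Taking $\phi(m)=W(|m-c|)$ gives
\[
J'(s_0)=f(s_0)\Bigl[W(a)-W(b)+\frac{a+b}{2}\bigl(W'(b)-W'(a)\bigr)\Bigr].
\]
As $W$ is strictly decreasing and $W'$ is nondecreasing, this has the sign of
$b-a$, which is the sign of $\Delta$.

\textbf{Step 2: locating the minimizer.}
Let $s_\lambda$ minimize $\G+\lambda J$. Comparison with $s_0$ gives
\begin{equation}\label{eq:compare}
0\le\G(s_\lambda)-\G(s_0)\le\lambda\bigl(J(s_0)-J(s_\lambda)\bigr)
\le\lambda\bigl(W(0)-W(1)\bigr).
\end{equation}
The function $\G$ is continuous, and $s_0$ is its only minimizer on $[0,1]$,
since \eqref{eq:cart} rules out the endpoints. So \eqref{eq:compare} forces
$s_\lambda\to s_0$ as $\lambda\downarrow0$, uniformly over the choice of
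minimizer. It also gives $J(s_\lambda)\le J(s_0)$. Moreover
$s_\lambda\ne s_0$, because $(\G+\lambda J)'(s_0)=\lambda J'(s_0)\ne0$. By
Step 1, for all small $\lambda$ the sign of $s_\lambda-s_0$ is therefore
opposite to that of $\Delta$, and $s_\lambda$ lies strictly between $s_0$ and
the point $s^*$ of Theorem~\ref{thm:cart}. That theorem completes the proof.
\end{proof}

\noindent\textbf{Proof for Remark~\ref{rem:pfs}.}

\begin{proof}
Let $X$ be uniform and $W(d)=e^{-d}$, which meets all the conditions of WJW.

First take $\eta(x)=x$, so that $s_0=\frac12$, $c_{\min}=\frac14$ and
$c_{\max}=\frac34$. Inequality \eqref{eq:compare} holds for every $c$, so
$s_\lambda\to\frac12$. If $c\notin[\frac14,\frac34]$, every split near
$\frac12$ targets the same set as CART. If $c=\frac34$, a split near $\frac12$
either targets nobody, as CART does, or makes the new errors of
Remark~\ref{rem:cart}. None of these splits strictly dominates $s_0$.

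For the case $c=c_{\min}$, let $c=\frac14$, $u=u(x)=\max(\frac12-x,0)$, and
\[
\eta(x)=x\bigl(1-\tfrac34u^{1/2}\bigr)+\tfrac12u^{3/2}\in[0,1].
\]
Then $\mu_L(s)=\frac12(s+u(s)^{3/2})$ and $\ep Y=\frac12$, so \eqref{eq:cart}
becomes
\[
\G(s)=\frac14-\frac{s(1-s)}4\Bigl(1-\frac{u(s)^{3/2}}{1-s}\Bigr)^2 .
\]
For $t\in[0,\frac12]$, it follows that
\[
\G(\tfrac12+t)=\G(\tfrac12)+t^2/4,\qquad
\G(\tfrac12-t)\ge\G(\tfrac12)+t^{3/2}/16 .
\]
Thus $s_0=\frac12$ is the unique minimizer, $c_{\min}=c$ and $\eta(s_0)\ne c$.

To the right of $s_0$,
\[
J(\tfrac12+t)=(\tfrac12+t)e^{-t/2}+(\tfrac12-t)e^{-(1+t)/2}
=J(\tfrac12)-\kappa t+O(t^2),
\]
where $\kappa=(5e^{-1/2}-3)/4$ is positive because $e<25/9$. Taking
$t=\kappa\lambda$ lowers $\G+\lambda J$ from its value at $s_0$ by
$\frac34\kappa^2\lambda^2+O(\lambda^3)$. On $[0,\frac12]$, the node means are
continuously differentiable, so $J$ is Lipschitz with some constant $K$. A move
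of length $t$ to the left therefore lowers $\G+\lambda J$ by at most
$K\lambda t-t^{3/2}/16\le256K^3\lambda^3$.

Hence $s_\lambda>\frac12$ for small $\lambda$. Both node means then exceed $c$,
and everyone is targeted. Since $\eta(0)=2^{-5/2}<c$, this is incorrect near
$0$, where CART is correct.
\end{proof}

\noindent\textbf{Proof for Corollary~\ref{cor:wefs}.}

\begin{proof}
A node with $n_0$ zeros and $n_1$ ones is targeted exactly when
$(1-c)n_1>cn_0$. Twice its cost is therefore
\[
2\min\{cn_0,(1-c)n_1\}=cn_0+(1-c)n_1-|(1-c)n_1-cn_0|
=\sum|Y_i-c|-\Bigl|\sum(Y_i-c)\Bigr|,
\]
where the sums run over the node. Adding the two nodes gives the identity. A
minimizer of $\widehat R$ thus maximizes $\widehat\G_{F_n}$, and
Theorem~\ref{thm:cons} applies.
\end{proof}

\end{document}
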